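# Screening Approximately Informed Experts: The Exact Threshold and What Can Be Elicited

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal Alice cares about a random outcome with finitely many values, whose distribution lies in a closed set $\mathcal P$. An expert Bob either knows nothing more than she does, or has a signal within Euclidean distance $\epsilon$ of the true distribution and maximizes his worst-case expected payment. Babaioff, Blumrosen, Lambert and Reingold (2011) showed that a contract can screen the two kinds of expert when $\epsilon$ is below the distance $\mu$ from the prior mean to $\mathcal P$, and that Alice then learns the distribution to within $3\epsilon$. They asked when, and to what extent, such an expert can be made to reveal his signal.

We determine the exact accuracy threshold for screening. It is at least $\sqrt2\mu$, a sharp constant, and it can exceed $\mu$ by an arbitrarily large factor. Below the threshold, a suitable contract lets Alice recover the distribution to within $2\epsilon$ from every optimal strategy of Bob. The factor 2 is also sharp in the worst case.

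Our main theorem characterizes the questions about the signal, with finitely many answers, that a screening contract can get a nearly optimizing expert to answer. The condition is geometric. It must be possible to grow a polytope from the prior mean, one point at a time, so that the step at which it first meets Bob's set of beliefs determines a right answer, even after a small perturbation of that set. For finite $\mathcal P$ this gives a necessary and sufficient condition for strictly truthful screening. Both characterizations extend to the setting without a prior.

## 1 Introduction

Alice wants to buy a forecast from Bob, who may or may not be an expert. She offers a contract $\Pi$ that pays $\Pi(r,\omega)$ if he reports $r$ and the outcome is $\omega$. Payments may be negative, and Alice chooses their scale. The contract *screens* if an informed Bob accepts it and an uninformed Bob does not. Alice also wants to learn what the informed Bob knows.

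Olszewski and Sandroni [10] proved that screening is impossible when the true distribution $p^*$ is unrestricted. Babaioff, Blumrosen, Lambert and Reingold [2] restricted $p^*$ to a closed set $\mathcal P$ and obtained a positive result. Let $\bar p$ be the mean of a common prior over $\mathcal P$, and let $\mu$ be its distance from $\mathcal P$. Their main theorem [2, Theorem 5] screens experts whose signal $q\in\mathcal P$ is within $\epsilon$ of $p^*$, provided that $\epsilon<\mu$. An optimal report then lies within $2\epsilon$ of $q$, and so within $3\epsilon$ of $p^*$. Their impossibility result covers the case $\mu=0$.

This settles the problem for perfectly informed experts. For $\epsilon>0$ it leaves two questions. Can Alice screen when $0<\mu\le\epsilon$? And how much of the signal can she extract? The second question is posed in [2, Section 2].

**Our Approach** An expert with signal $q$ evaluates payments by their worst expectation over
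$$K_q=\operatorname{conv}\big(\mathcal P\cap B_\epsilon(q)\big),$$
which we call his *belief set*. Any contract defines a convex function, the best expected payment at each distribution. As the sublevel sets of this function grow, they reach the belief sets in some order. We show that this order of contact captures what a contract can elicit, and that finitely many steps suffice.

### 1.1 Screening with a Prior

Let $\epsilon^*(\bar p)$ be the least $\epsilon$ at which some belief set contains $\bar p$. Screening is possible if and only if $\epsilon<\epsilon^*(\bar p)$ (Theorem 7). The table compares the resulting guarantees with those of [2]. The error bounds hold for every optimal strategy of Bob.

| | [2] | This paper |
|---|---|---|
| Screening is possible | if $\epsilon<\mu$ | if and only if $\epsilon<\epsilon^*(\bar p)$ |
| Sufficient condition in terms of $\mu$ | $\epsilon<\mu$ | $\epsilon<\sqrt2\,\mu$ |
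| Alice's error about the signal | $2\epsilon$ | $\epsilon$ |
| Alice's error about $p^*$ | $3\epsilon$ | $2\epsilon$ |

With three or more outcomes, the constants in the last three rows cannot be improved in the worst case. The contract of Theorem 7 may be discontinuous in the report, and Alice obtains her estimate by applying a known map to the report. For $\epsilon<\sqrt2\mu$ we also give a continuous, distance-rewarding screening contract, as in [2], whose optimal reports are within $\sqrt2\epsilon$ of the signal (Proposition 8).

On a particular instance Alice may be able to learn much more, and our main result says how much. A *sweep* is a finite sequence of points $z_0=\bar p,z_1,\dots,z_N$, with an answer attached to each step $i\ge1$. It *solves* a question if every $K_q$ is first met by $\operatorname{conv}(z_0,\dots,z_i)$ at a step whose answer is right for $q$.

**Main theorem** (Theorem 11, informally). *Let $\mathcal P$ be closed, and consider a question about the signal with finitely many answers. Some screening contract makes nearly optimal strategies answer correctly with probability near one if and only if some sweep solves the question, and still solves it when the belief sets are slightly perturbed. For finite $\mathcal P$ the same holds with exactly optimal strategies and no perturbations.*

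The proof converts an arbitrary contract into a sweep, and a sweep into an explicit contract built from squared distances to its polytopes.

#### 1.1.1 Examples

Call a contract *strictly proper* if reporting the signal is the only optimal strategy of every informed expert.

- **Binary outcomes.** For finite $\mathcal P$, a strictly proper screening contract exists only if every signal determines $p^*$ exactly.

- **Two samples.** Suppose Alice sees two independent flips of a coin. If all biases are possible and the prior is symmetric about $1/2$, the threshold is exactly $\sqrt{\mu+\mu^2}$, which is far above $\mu$ when $\mu$ is small. If finitely many biases are possible and distinct signals have distinct belief sets, then screening can be made strictly proper whenever it is possible at all.

- **A tetrahedron.** In orthonormal coordinates on a three-dimensional simplex, let $\mathcal P$ consist of $q_0=0$, $q_\pm=\epsilon(\pm\sqrt3/2,1/2,0)$ and $q_1=(0,0,4\epsilon)$, and let $\bar p=q_1/2$. The belief sets are a triangle, two of its edges, and $\{q_1\}$. A ball growing around $\bar p$ meets the first three at the same point $q_0$, so the quadratic contract of Theorem 7 cannot tell them apart. A sweep can visit the center of the triangle, the midpoints of the two edges, and then $q_1$. This yields a strictly proper screening contract.

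### 1.2 Screening with no Prior

Without a prior, the same characterizations hold with $\bar p$ replaced by a point of $\operatorname{conv}\mathcal P$ of Alice's choice. In particular, screening is possible exactly when the belief sets do not cover $\operatorname{conv}\mathcal P$ (Theorem 16).

In [2], truthfulness is regarded as largely separate from screening. We show that the two are linked. If $\mathcal P$ has no isolated points and $\epsilon$ exceeds the no-prior threshold, then no continuous contract is strictly proper, even if Alice gives up on screening (Proposition 17).

### 1.3 Related Work

The closest work is [2], whose model we use. Later papers obtain screening by changing the model. Barreras and Riascos [4] make several experts compete, including partially informed ones. Whitmeyer and Zhang [14] consider experts who can acquire information. They also note the minimax link between rejection without a prior and rejection under some prior, which we use in Section 4. One direction of that link appears in [2].

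The behavior of a maxmin agent under a *given* scoring rule is well understood. Grünwald and Dawid [7] identify his optimal action through the belief of maximum generalized entropy. Chambers [5] shows that he announces a member of his set of priors, and that every member can be induced by some rule. Lemmas 2 and 3 are versions of these facts, using the tangent representation of Savage [11]. The threshold theorem follows quickly from them. Our main work is to decide when *one* contract separates a whole family of belief sets in a prescribed way.

Unrestricted sets of priors cannot be elicited by ordinary scoring rules [5, 12]. Singh, Chau and Muandet [13] get around this by randomizing the rule that aggregates the forecaster's beliefs, whereas that rule is fixed in our model. Bailie and Derr [3] study which properties of sets of distributions are elicitable under the minimax criterion. They give necessary conditions, and a sufficient condition that presupposes a suitable loss function. Lopomo, Rigotti and Shannon [9] give convex independence conditions on sets of beliefs for the different goal of surplus extraction.

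Building a convex function from nested convex sets by using rapidly increasing weights is a classical idea in utility theory; see Afriat [1] and Kannai [8]. The log-sum-exp smoothing used in Lemma 12 is also standard.

**Organization** Section 2 sets up the model. Section 3 treats the case with a prior and proves the main theorem. Section 4 removes the prior. Appendix A contains the remaining proofs.

## 2 Model and Preliminaries

Let $\Omega$ be a finite set of at least two outcomes. Let $\Delta\subset\mathbb R^\Omega$ be the simplex of distributions, with vertices $e_\omega$, and let $H$ be its affine hull. All norms and distances $d(\cdot,\cdot)$ are Euclidean, and $B_\epsilon(q)$ is the closed ball. The diameter of $\Delta$ is $\sqrt2$.

Fix a nonempty closed set $\mathcal P\subseteq\Delta$ and an accuracy $\epsilon\ge0$. An informed expert has a signal $q\in\mathcal P$ and knows that $p^*\in\mathcal P\cap B_\epsilon(q)$. His belief set is $K_q=K_q^\epsilon=\operatorname{conv}(\mathcal P\cap B_\epsilon(q))$.

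By Carathéodory's theorem and the compactness of $\mathcal P$, the set $\{(\epsilon,q,z):z\in K_q^\epsilon\}$ is closed. Hence $\bigcup_qK_q$ is compact, and for $z\in\operatorname{conv}\mathcal P$ we may define
$$\epsilon^*(z)=\min\{\epsilon\ge0: z\in K^\epsilon_q\text{ for some }q\in\mathcal P\}.$$
When there is a prior, $\bar p\in\operatorname{conv}\mathcal P$ denotes its mean and $\mu=d(\bar p,\mathcal P)$.

**Contracts and Payoffs** A contract is a bounded Borel function $\Pi:\mathcal P\times\Omega\to\mathbb R$. Rejection is an extra report $\perp$ with $\Pi(\perp,\cdot)=0$. A strategy $\xi$ is a distribution over $\mathcal P\cup\{\perp\}$. We write $\Pi(\xi,p)$ for its expected payment when $\omega\sim p$.

As in [2], an informed expert values $\xi$ at
$$U_q(\xi)=\min_{p\in\mathcal P\cap B_\epsilon(q)}\Pi(\xi,p)=\min_{p\in K_q}\Pi(\xi,p).$$
Put $V(q)=\sup_\xi U_q(\xi)$. A strategy is *$\gamma$-optimal* for $q$ if $U_q(\xi)\ge V(q)-\gamma$, and *optimal* if this holds with $\gamma=0$. An uninformed expert values $\xi$ at $\Pi(\xi,\bar p)$ when there is a prior, and at $\min_{p\in\mathcal P}\Pi(\xi,p)$ otherwise.

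Fix thresholds $\delta_A>\delta_R\ge0$. The characterizations below do not depend on their values.

**Definition 1.** *A contract* screens *if $V(q)>\delta_A$ for every $q\in\mathcal P$, while an uninformed expert values every strategy at no more than $\delta_R$. It is* $\eta$-proper *if, for every $q$, every optimal strategy reports in $B_\eta(q)$ almost surely. It is* strictly proper *if, for every $q$, reporting $q$ is the unique optimal strategy.*

Let $G_\Pi(p)=\sup_{r\in\mathcal P\cup\{\perp\}}\Pi(r,p)$. This function is convex and Lipschitz.

**Lemma 2.** *For every contract, $V(q)=\min_{K_q}G_\Pi$. The supremum of the uninformed expert's values is $G_\Pi(\bar p)$ with a prior, and $\min_{\operatorname{conv}\mathcal P}G_\Pi$ without one.*

*Proof.* The payment vectors $(\Pi(\xi,e_\omega))_\omega$ form a bounded convex set $X$. Let $K\subseteq\Delta$ be nonempty, compact and convex. The minimax theorem for bilinear functions on compact convex sets [6], applied to the closure of $X$ and to $K$, gives
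$$\sup_{x\in X}\min_{p\in K}x\cdot p=\min_{p\in K}\sup_{x\in X}x\cdot p=\min_KG_\Pi.$$
Take $K$ to be $K_q$, $\{\bar p\}$ or $\operatorname{conv}\mathcal P$. □

**Scoring rules** The next lemma turns a strongly convex function into a contract. The contract applies the associated scoring rule to the forecast that is best for the reported signal.

**Lemma 3.** *Let $G:\mathbb R^\Omega\to[0,\infty)$ be differentiable, with $G(\bar p)=0$ and with $G-M\|\cdot\|^2$ convex for some $M>0$. Let $y_q$ be the unique minimizer of $G$ on $K_q$, and put $y_\perp=\bar p$. Then*
$$\Pi(r,\omega)=G(y_r)+\nabla G(y_r)\cdot(e_\omega-y_r)$$
*is a contract with $G_\Pi(\bar p)=0$. Reporting $q$ is optimal for $q$, we have $V(q)=G(y_q)$, and every strategy $\xi$ satisfies*
$$U_q(\xi)\le V(q)-M\,\mathbb E_{r\sim\xi}\|y_r-y_q\|^2. \tag{1}$$

*Proof.* For closed $S$, the function $m_S(q)=\inf_{K_q\cap S}G$ is lower semicontinuous, since $q\mapsto K_q$ has compact graph. So $\{q:y_q\in S\}=\{m_S=m_\Delta\}$ is Borel. Thus $r\mapsto y_r$ is Borel. The gradient of a differentiable convex function is continuous, so $\Pi$ is bounded and Borel. The formula gives $0$ at $r=\perp$, because $G$ and $\nabla G$ vanish at $\bar p$.

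Strong convexity gives $\Pi(r,p)\le G(p)-M\|p-y_r\|^2$ for all $r$ and all $p\in\Delta$. Taking $p=\bar p$ shows that $G_\Pi(\bar p)=0$. Taking $p=y_q$ shows that $U_q(\xi)\le G(y_q)-M\,\mathbb E\|y_r-y_q\|^2$. Finally, $\nabla G(y_q)\cdot(p-y_q)\ge0$ on $K_q$, so reporting $q$ guarantees $G(y_q)$. □

**Eliciting answers** Weak optimality of the truth says little, since it holds even for a constant contract. Like [2], we want guarantees that do not depend on how Bob breaks ties.

A *question* consists of a finite nonempty set $A$ of answers and, for each signal $q$, a set of answers that are *right* for $q$. For example, Alice may ask which of finitely many actions is nearly best for her, or which point of a finite net is close to $q$.

**Definition 4.** *A contract* elicits *a question if there is a Borel decoder $\alpha:\mathcal P\cup\{\perp\}\to A$ with the following property. For every $\beta>0$ there is $\gamma>0$ such that, for every $q$ and every strategy $\xi$ that is $\gamma$-optimal for $q$,*
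$$\Pr_{r\sim\xi}[\alpha(r)\text{ is not right for }q]\le\beta.$$

**Remark 5.** For finite $\mathcal P$, this says exactly that every optimal strategy yields a right answer almost surely. The definition also covers $\eta$-properness when both $\Pi$ and $q\mapsto K_q$ are continuous: for each $\eta'>\eta$, such a contract elicits a point of a finite net within $\eta'$ of the signal. Both claims are proved in Appendix A.

## 3 Characterization with a Prior

We first determine when screening is possible. The obstacle is an informed expert who considers Alice's own belief possible.

**Observation 6.** *If $\bar p\in K_q$, then $V(q)\le G_\Pi(\bar p)$ for every contract. Hence no contract screens when $\epsilon\ge\epsilon^*(\bar p)$.*

*Proof.* This is immediate from Lemma 2. □

There is no other obstacle.

**Theorem 7.** *A screening contract exists if and only if $\epsilon<\epsilon^*(\bar p)$. In that case there is a screening contract for which truthful reporting is optimal, together with a map $r\mapsto y_r$, such that every optimal strategy for $q$ almost surely satisfies*
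$$\|y_r-q\|\le\epsilon\qquad\text{and}\qquad\|y_r-p^*\|\le2\epsilon .$$

*Proof.* Let $\epsilon<\epsilon^*(\bar p)$. Then $\bar p$ is at some distance $h>0$ from the compact set $\bigcup_qK_q$. Apply Lemma 3 to $G(p)=M\|p-\bar p\|^2$, with $Mh^2>\delta_A$. The contract screens. By (1), an optimal strategy has $y_r=y_q$ almost surely. Both $y_q$ and $p^*$ lie in $B_\epsilon(q)$. □

To compare $\epsilon^*(\bar p)$ with $\mu$, suppose that $z\in K_q$. Then $z=\mathbb E\,p$ for a random point $p$ of $\mathcal P\cap B_\epsilon(q)$, and
$$\mathbb E\|p-z\|^2+\|z-q\|^2=\mathbb E\|p-q\|^2\le\epsilon^2. \tag{2}$$
For $z=\bar p$ both terms on the left are at least $\mu^2$. Therefore $\epsilon^*(\bar p)\ge\sqrt2\mu$.

This range can be reached with contracts of the kind used in [2]. A contract is *distance rewarding* if $\Pi(r,p)$ strictly decreases with $\|r-p\|$ for each fixed $p$.

**Proposition 8.** *If $\epsilon<\sqrt2\mu$, there is a continuous, distance-rewarding, $\sqrt2\epsilon$-proper screening contract. For $|\Omega|\ge3$ there is an instance with $\epsilon=\sqrt2\mu>0$ in which no contract screens.*

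*Proof.* Take a Brier contract with a fixed bonus:
$$\Pi(r,\omega)=M\big(\|e_\omega-\bar p\|^2-\|e_\omega-r\|^2+\mu^2\big).$$
Then $\Pi(r,p)=M(\|p-\bar p\|^2-\|p-r\|^2+\mu^2)$, so $\Pi$ is distance rewarding. Reports lie in $\mathcal P$, so $\Pi(r,\bar p)\le0$. Truthful reporting guarantees $M(2\mu^2-\epsilon^2)$, which exceeds $\delta_A$ for large $M$.

Let $z$ minimize $G_\Pi$ on $K_q$. An optimal strategy satisfies $\Pi(\xi,z)\ge G_\Pi(z)>0$. Almost surely, its report $r$ is therefore a point of $\mathcal P$ nearest to $z$. By (2), $\|r-z\|^2+\|z-q\|^2\le\epsilon^2$, and so $\|r-q\|\le\sqrt2\epsilon$.

For the second claim, let $\mathcal P$ be the four vertices of a square, with the uniform prior. The side length is $\sqrt2\mu$. At that accuracy each $K_q$ contains a diagonal, and hence contains $\bar p$. □

The error bounds of Theorem 7 are also optimal in the worst case. The proof of the following proposition is in Appendix A.

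**Proposition 9.** *Let $|\Omega|\ge3$ and $0<c<1$. There is an instance with $0<\epsilon<\mu$ such that the following holds for every contract under which all informed experts have optimal strategies. For any estimator based on the report, some signal and optimal strategy give expected error at least $c\epsilon$ about the signal. Likewise, some signal, true distribution and optimal strategy give expected error at least $2c\epsilon$ about $p^*$.*

### 3.1 What a screening contract can elicit

We now turn from worst-case bounds to an answer for each instance and each question.

**Definition 10.** *A* sweep *from $z_0$ is a sequence $z_0,\dots,z_N\in H$ with labels $a_1,\dots,a_N\in A$. Write $C_i=\operatorname{conv}(z_0,\dots,z_i)$. A set $K$ is* met at step $i$ *if $i$ is the least index with $K\cap C_i\neq\emptyset$.*

*The sweep* solves *the question if every $K_q$ is met at a step $i\ge1$ such that $a_i$ is right for $q$. It solves the question* stably *if there is $\theta>0$ such that, for every $q$, the same holds with $K_q$ replaced by any nonempty compact convex $K\subset H$ at Hausdorff distance at most $\theta$ from $K_q$.*

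**Theorem 11.** *Let $\mathcal P$ be closed, let $\epsilon\ge0$, and fix a prior and a question. The following are equivalent.*

1. *Some screening contract elicits the question.*
2. *Some sweep from $\bar p$ solves the question stably.*

*If $\mathcal P$ is finite, they are also equivalent to:*

3. *Some sweep from $\bar p$ solves the question.*

*When these conditions hold, the contract can be chosen so that truthful reporting is optimal.*

Clearly (2) implies (3), so the theorem follows from the next two lemmas. We begin with necessity. The idea is to smooth $G_\Pi$ and to list the points of a fine grid in order of the smoothed value. Each step then changes the polytope only near the new point, and all experts met at that step share a nearly optimal strategy.

**Lemma 12.** *If a screening contract elicits a question, then some sweep from $\bar p$ solves it stably.*

*Proof.* Take $\gamma$ from Definition 4 for $\beta=1/(2|A|)$, and decrease it so that $\gamma\le\delta_A-\delta_R$. Put $\eta=\gamma/4$ and $\kappa=\eta/4$. For a strategy $\xi$, let $a(\xi)$ be a most likely value of $\alpha(r)$ under $\xi$. Its probability is at least $1/|A|>\beta$. Therefore
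$$\xi\text{ is $\gamma$-optimal for }q\quad\Longrightarrow\quad a(\xi)\text{ is right for }q. \tag{3}$$

*Step 1: smoothing.* Since $\Pi$ is bounded, there are finitely many reports $r_1,\dots,r_L$ whose payment vectors $x_l=\Pi(r_l,\cdot)$ satisfy $\max_lx_l\cdot p\ge G_\Pi(p)-\eta$ on $\Delta$. Choose $\lambda>0$ with $(\log L)/\lambda\le\eta$, and define
$$F(z)=\frac1\lambda\log\sum_{l}e^{\lambda x_l\cdot z}+\kappa\|z-\bar p\|^2 .$$
Then $F-\kappa\|\cdot\|^2$ is convex. Let $\xi_z$ report $r_l$ with probability proportional to $e^{\lambda x_l\cdot z}$, and let $x(z)$ be its payment vector. We have $\nabla F(z)=x(z)+2\kappa(z-\bar p)$.

The first term of $F(z)$ is at least $\max_l x_l\cdot z$. It also equals $x(z)\cdot z$ plus $1/\lambda$ times the entropy of these probabilities. Hence $x(z)\cdot z\ge G_\Pi(z)-2\eta$ on $\Delta$.

Let $v_q$ minimize $F$ on $K_q$, and put $m_q=F(v_q)$. For $p\in K_q$, the first-order condition and $\operatorname{diam}\Delta=\sqrt2$ give
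$$x(v_q)\cdot p\ \ge\ x(v_q)\cdot v_q-4\kappa\ \ge\ G_\Pi(v_q)-3\eta\ \ge\ V(q)-3\eta .$$
Let $Q$ be a cube in $H$ containing all points of $H$ within distance 1 of $\Delta$. The map $x(\cdot)$ is uniformly continuous on $Q$. So there is $\rho>0$, independent of $q$, such that
$$z\in Q,\ \|z-v_q\|\le\rho\quad\Longrightarrow\quad\xi_z\text{ is $\gamma$-optimal for }q. \tag{4}$$
Since $\Pi$ screens, $F(\bar p)\le\delta_R+\eta$ and $m_q>\delta_A-\eta$. Thus
$$F(\bar p)<m_q-2\eta. \tag{5}$$

*Step 2: the sweep.* Choose $\tau\in(0,\eta]$ with $4\sqrt{\tau/\kappa}\le\rho/2$. Choose $0<\theta\le\min(1,\rho/2)$ so that $F$ differs by at most $\tau$ at any two points of $Q$ within distance $\theta$.

Divide $Q$ into finitely many closed subcubes, on each of which $F$ varies by less than $\tau$. List their vertices as $z_1,\dots,z_N$ in nondecreasing order of $F$. Put $z_0=\bar p$ and $a_i=a(\xi_{z_i})$. Then $C_N=Q$, and for $i\ge1$,
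$$p\in Q\setminus C_{i-1}\quad\Longrightarrow\quad F(p)>F(z_i)-\tau. \tag{6}$$
Indeed, if $F(p)\le F(z_i)-\tau$, then all vertices of a subcube containing $p$ precede $z_i$.

*Step 3: stability.* Fix $q$ and a nonempty compact convex $K\subset H$ within Hausdorff distance $\theta$ of $K_q$. Then $K\subseteq Q$ and $|\min_KF-m_q|\le\tau$. By (5), $F>F(\bar p)$ on $K$. So $K$ is met at some step $i\ge1$. By (3) and (4), it suffices to show that $\|z_i-v_q\|\le\rho$.

Put $f=F(z_i)$ and take $w\in K\cap C_i$. By convexity, $F\le\max(F(\bar p),f)$ on $C_i$. Since $F(w)>F(\bar p)$, this maximum is $f$. As $K$ misses $C_{i-1}$, (6) gives $f-\tau<\min_KF$, and so
$$f<m_q+2\tau. \tag{7}$$

The point $w$ lies on a segment from $z_i$ to a point of $C_{i-1}$. Let $c$ be the point of $C_{i-1}$ on this segment that is nearest to $z_i$. Since $w\notin C_{i-1}$, we have $c\ne z_i$ and $w\in[z_i,c)$. The midpoint of $[z_i,c]$ is outside $C_{i-1}$. By (6) and strong convexity,
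$$f-\tau<F\Big(\frac{z_i+c}2\Big)\le f-\frac\kappa4\|z_i-c\|^2 .$$
Hence $\|z_i-w\|\le2\sqrt{\tau/\kappa}$.

Finally, choose $w'\in K_q$ with $\|w'-w\|\le\theta$. By (7), $F(w')\le f+\tau<m_q+3\tau$. Strong convexity and the optimality of $v_q$ give $F(w')\ge m_q+\kappa\|w'-v_q\|^2$. So $\|w'-v_q\|\le\sqrt{3\tau/\kappa}$. Adding the three distances,
$$\|z_i-v_q\|\le4\sqrt{\tau/\kappa}+\theta\le\rho.\qquad\square$$

For the converse we attach much higher stakes to each polytope than to all earlier ones. The expert's choice then shows Alice which polytope first comes close to his belief set. Stability allows her to treat coming close as meeting.

**Lemma 13.** *Suppose that a sweep from $\bar p$ solves a question stably, or that it solves the question and $\mathcal P$ is finite. Then there are weights $M_0,\dots,M_N>0$ such that the contract of Lemma 3 for*
$$G(p)=\sum_{j=0}^NM_j\,d(p,C_j)^2$$
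*screens and elicits the question.*

*Proof.* *Step 1: the contract.* We first choose tolerances $t_0\ge\dots\ge t_N>0$. In the stable case, assume $\theta\le1$ and put $t_j=(\theta/16)^{j+1}$. In the finite case, let all $t_j$ equal a number $t>0$ such that $2t$ is smaller than every positive distance $d(K_q,C_j)$.

No belief set is met at step 0, so $h=d(\bar p,\bigcup_qK_q)>0$. Choose the weights in order so that
$$M_0h^2>\delta_A,\qquad M_jt_j^2>8\sum_{l<j}M_l\quad(1\le j\le N).$$
The squared distance to a closed convex set is convex and differentiable, and the term $j=0$ is $M_0\|p-\bar p\|^2$. So Lemma 3 applies with $M=M_0$, and the contract screens.

We claim that
$$K_q\cap C_j\ne\emptyset\quad\Longrightarrow\quad d(y_q,C_j)<t_j/2. \tag{8}$$
At a point $p\in K_q\cap C_j$, the terms of $G$ with $l\ge j$ vanish. The other terms have $d(p,C_l)^2\le\|p-\bar p\|^2\le2$. Thus
$$M_j\,d(y_q,C_j)^2\le G(y_q)\le G(p)\le2\sum_{l<j}M_l<M_jt_j^2/4,$$
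which proves (8).

*Step 2: the decoder.* Given a report $r$, let $i$ be the least index with $d(y_r,C_i)\le t_i$, and answer $a_i$. If there is no such index, or if it is 0, give a fixed arbitrary answer.

We show below that the answer is right for $q$ whenever $\|y_r-y_q\|\le t_N/2$. This suffices. By (1) and Markov's inequality, a $\gamma$-optimal strategy violates that bound with probability at most $4\gamma/(M_0t_N^2)$.

So assume $\|y_r-y_q\|\le t_N/2$. Since $K_q$ meets $C_N$, (8) shows that the index $i$ exists. There is then a point $w\in C_i$ with
$$\|w-y_q\|\le2t_i. \tag{9}$$
If $i\ge1$, the minimality of $i$ gives $d(y_q,C_{i-1})>t_{i-1}-t_N/2$. Together with (8), this yields
$$d(y_q,C_{i-1})>t_{i-1}/2\qquad\text{and}\qquad K_q\cap C_{i-1}=\emptyset. \tag{10}$$

In the finite case, (9) and the choice of $t$ show that $K_q$ meets $C_i$. Hence $i\ge1$, and by (10) the set $K_q$ is met at step $i$. So $a_i$ is right.

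*Step 3: the stable case.* If $i=0$, then $w=\bar p$. The set $\operatorname{conv}(K_q\cup\{w\})$ is within $2t_0\le\theta$ of $K_q$ and is met at step 0, contrary to stability. So $i\ge1$.

By (10), there are a unit vector $n$ parallel to $H$ and a number $b$ such that $n\cdot c\le b\le n\cdot p$ for all $c\in C_{i-1}$ and $p\in K_q$. Put
$$K=\operatorname{conv}\big(\{w\}\cup(K_q+\theta n)\big).$$
Since $2t_i\le\theta$, this set is within Hausdorff distance $\theta$ of $K_q$. It meets $C_i$ at $w$.

Suppose that a point $x=(1-s)w+s(p+\theta n)$, with $p\in K_q$ and $s\in[0,1]$, lies in $C_{i-1}$. Then $b\ge n\cdot x\ge b-2t_i+s\theta$, so $s\le2t_i/\theta$. It follows that
$$\|x-y_q\|\le2t_i+s(\sqrt2+\theta)\le8t_i/\theta=t_{i-1}/2,$$
contradicting (10). Hence $K$ is met at step $i$, and stability shows that $a_i$ is right for $q$. □

### 3.2 When the signal can be elicited exactly

For finite $\mathcal P$, Alice may ask for the signal itself. Theorem 11 then says that the belief sets must be reachable one at a time.

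**Corollary 14.** *Let $\mathcal P$ be finite. A strictly proper screening contract exists if and only if there are an ordering $q_1,\dots,q_m$ of $\mathcal P$ and points $z_i\in K_{q_i}$ such that*
$$K_{q_i}\cap\operatorname{conv}(\bar p,z_1,\dots,z_{i-1})=\emptyset\qquad(1\le i\le m). \tag{11}$$

*Proof.* Consider the question with $A=\mathcal P$ in which only $q$ is right for $q$. A strictly proper contract elicits it, by Remark 5. If the contract also screens, some sweep solves the question, and distinct signals are met at distinct steps. Order the signals by these steps. From each belief set choose a point in the first polytope that meets it. These points satisfy (11).

Conversely, (11) gives a sweep that solves the question. Take the contract of Lemma 13. Truthful reporting is optimal, so the decoder satisfies $\alpha(r)=r$ on $\mathcal P$. An optimal strategy for $q$ must be decoded as $q$. It does not use $\perp$, by (1) and $y_q\ne\bar p$. So it reports $q$. □

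**Corollary 15.** *Let $\mathcal P$ be finite and $\epsilon<\epsilon^*(\bar p)$.*

(a) *If $|\Omega|=2$, a strictly proper screening contract exists if and only if every $K_q$ is a single point.*

(b) *If $\mathcal P$ is affinely independent, one exists if and only if the sets $K_q$ are distinct.*

(c) *If $\mathcal P$ consists of distributions of two independent flips of the same coin, one exists if and only if the sets $K_q$ are distinct.*

*Proof.* Distinctness is necessary, since equal belief sets have the same optimal strategies.

(a) If all belief sets are points, then $y_q=q$ in Theorem 7, and that contract is strictly proper by (1). Otherwise, suppose that (11) holds, and take the first $i$ for which $K_{q_i}$ is not a point. As $\Delta$ is a segment, $z_i\in[q_i,q']$ for some $q'\in\mathcal P$ with $0<\|q'-q_i\|\le\epsilon$. Then $K_{q'}\supseteq[q_i,q']$. So $q'$ comes later in the order and $z_i\in K_{q'}$, contradicting (11).

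(b) The belief sets are distinct faces of the simplex $\operatorname{conv}\mathcal P$. Order them by nonincreasing dimension, and let $z_i$ be their barycenters. A face meets the convex hull of some points of the simplex only if it contains one of them. The face $K_{q_i}$ contains neither $\bar p$ nor the barycenter of a different face of at least the same dimension. So (11) holds.

Part (c) is proved in Appendix A. □

## 4 Characterization without Priors

With no prior, Alice is free to choose where the sweep starts. Define
$$\epsilon^*(\mathcal P)=\sup_{z\in\operatorname{conv}\mathcal P}\epsilon^*(z).$$
By (2), $\epsilon^*(\mathcal P)\ge\sqrt2\max_{z\in\operatorname{conv}\mathcal P}d(z,\mathcal P)$. It is zero exactly when $\mathcal P$ is convex. The next theorem thus refines the convexity criterion of [2, Theorems 14 and 15].

**Theorem 16.** *Let $\mathcal P$ be closed, and suppose that no prior is given.*

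(a) *A screening contract exists if and only if $\epsilon<\epsilon^*(\mathcal P)$, that is, if and only if $\bigcup_qK_q\ne\operatorname{conv}\mathcal P$. It can be chosen to have the guarantees of Theorem 7.*

(b) *Some screening contract elicits a given question if and only if a sweep from some point of $\operatorname{conv}\mathcal P$ solves it stably. For finite $\mathcal P$, stability may be omitted.*

*Proof.* By Lemma 2, the uninformed expert's condition in Definition 1 holds exactly when $G_\Pi(z)\le\delta_R$ for some $z\in\operatorname{conv}\mathcal P$. The points of $\operatorname{conv}\mathcal P$ are exactly the means of priors. The informed expert's payoffs do not depend on a prior. So a contract screens without a prior if and only if it screens under some prior. Apply Theorems 7 and 11. □

**When truthfulness fails together with screening** The threshold matters even to an Alice who knows that Bob is informed.

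**Proposition 17.** *Suppose that $\mathcal P$ has no isolated points and $\epsilon>\epsilon^*(\mathcal P)$. Then no continuous contract is strictly proper.*

*Proof.* Let $z$ minimize $G_\Pi$ on $\operatorname{conv}\mathcal P$. Since $\Pi$ is continuous, the payment vectors of strategies form a compact set. By Lemma 2, some strategy $\xi$ guarantees $G_\Pi(z)$ on all of $\operatorname{conv}\mathcal P$.

Choose $q$ with $z\in K_q^{\epsilon^*(z)}$. By the triangle inequality, $z\in K_{q'}^\epsilon$ for every $q'\in\mathcal P$ within distance $\epsilon-\epsilon^*(z)>0$ of $q$. Each such signal has $V(q')\le G_\Pi(z)$, so $\xi$ is optimal for all of them. There are at least two such signals, since $q$ is not isolated. □

## A Additional Lemmas and Proofs

**Proof of Remark 5.** Let $\mathcal P$ be finite. Definition 4 clearly implies that optimal strategies are almost surely right. Conversely, suppose that they are. For each $q$, the strategies that err with probability at least $\beta$ form a compact set, on which the loss $V(q)-U_q(\xi)$ is continuous and positive. Choose $\gamma>0$ below the minimum loss over these finitely many sets.

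Now let $\Pi$ be continuous and $\eta$-proper, and let $q\mapsto K_q$ be continuous in the Hausdorff metric. Decode a report as a nearest point of a finite $(\eta'-\eta)/2$-net of $\mathcal P$, breaking ties in a fixed order. An error requires $r=\perp$ or $\|r-q\|\ge(\eta+\eta')/2$. Give strategies the weak topology. The pairs $(q,\xi)$ for which this closed event has probability at least $\beta$ form a compact set. The loss is continuous and positive on that set, so it is bounded away from zero. □

**Proof of Proposition 9.** Let $D\subset\Delta$ be a two-dimensional disc of radius $R$, let $u\in\Delta\setminus D$, and put $\mathcal P=D\cup\{u\}$. Let the prior be uniform on $u$ and the point of $D$ nearest to $u$. Then $\mu=d(u,D)/2>0$. Choose $0<\epsilon<\min(\mu,R/2)$ with $\sqrt{1-\epsilon^2/R^2}\ge c$. For $q\in D$ we have $K_q=D\cap B_\epsilon(q)$.

Let $v$ minimize $G_\Pi$ on $D$, and let $\xi$ be optimal for the signal $v$. On $K_v$,
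$$\Pi(\xi,\cdot)\ge V(v)=G_\Pi(v)\ge\Pi(\xi,v).$$
A local minimum of an affine function on a convex set is global, so $\xi$ guarantees $G_\Pi(v)$ on all of $D$. Every $q\in D\cap B_\epsilon(v)$ has $v\in K_q$, and hence $V(q)\le G_\Pi(v)$. Thus $\xi$ is optimal for all these signals.

Choose orthonormal coordinates at the center of $D$ in which $v=(0,-a)$ with $0\le a\le R$. Put
$$p_\pm=v+2\epsilon\Big(\pm\sqrt{1-\epsilon^2/R^2},\ \epsilon/R\Big),\qquad q_\pm=(v+p_\pm)/2 .$$
The squared distance of $p_\pm$ from the center is $a^2+4\epsilon^2(1-a/R)$. This is convex in $a$, and it is at most $R^2$ at $a=0$ and at $a=R$. So $p_\pm,q_\pm\in D$.

The signal $q_\pm$ is at distance $\epsilon$ from both $v$ and $p_\pm$. Hence $\xi$ is optimal for both signals, and $p_\pm$ is a possible true distribution given $q_\pm$. Moreover, $\|q_+-q_-\|\ge2c\epsilon$ and $\|p_+-p_-\|\ge4c\epsilon$. If Bob plays $\xi$, Alice's estimate has the same distribution in the two cases. Both bounds follow from the triangle inequality. □

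**Two samples** For $u\in[-1,1]$, let $p_u$ be the distribution of two independent flips with heads probability $(1+u)/2$. In a suitable orthonormal basis, $p_u=\frac12(1,u,u,u^2)$. We may therefore identify $p_u$ isometrically with the point $(u/\sqrt2,\,u^2/2)$ of a parabola in the plane.

**Fact 18.** *If $\mathcal P=\{p_u:u\in[-1,1]\}$ and the prior on $u$ is symmetric about 0, then $\epsilon^*(\bar p)=\sqrt{\mu+\mu^2}$, where $\mu=\mathbb E[u^2]/2$.*

*Proof.* Put $s=\mathbb E[u^2]\le1$, so that $\bar p=(0,s/2)$. The quantity $\|p_u-\bar p\|^2=u^2/2+(u^2-s)^2/4$ is nondecreasing in $u^2$. Hence $\mu=s/2$.

Any random $p_u$ with mean $\bar p$ has $\mathbb E[u^2]=s$, so $\mathbb E\|p_u-\bar p\|^2\ge s/2=\mu$. By (2), $\epsilon^*(\bar p)^2\ge\mu+\mu^2$. Conversely, $\bar p$ is the midpoint of $p_{\sqrt s}$ and $p_{-\sqrt s}$. Both are at squared distance $s/2+s^2/4=\mu+\mu^2$ from $p_0$. □

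**Proof of Corollary 15(c).** We have $\|p_w-p_u\|^2=(w-u)^2(2+(u+w)^2)/4$. Its derivative in $w$ is $(w-u)(1+w(u+w))$, which has the sign of $w-u$. So $\mathcal P\cap B_\epsilon(q)$ consists of consecutive points of $\mathcal P$ along the parabola.

It follows that $K_q$ is the intersection of the polygon $\operatorname{conv}\mathcal P$ with a closed half-plane. The boundary of the half-plane passes through the first and last of these consecutive points, and is the tangent line if they coincide.

Let $m$ and $\sigma^2$ be the prior mean and variance of $u$. Since $\bar p\notin\mathcal P$, we have $\sigma>0$. Put $t=(u-m)/\sigma$, and use $(s_1,s_2)=(\mathbb E\,t,\mathbb E\,t^2)$ as affine coordinates for mixtures of the $p_u$. Consider the projective map
$$T(s_1,s_2)=\frac{(2s_1,\ 1-s_2)}{1+s_2}.$$
It is injective and its denominator is positive on mixtures, so it commutes with taking convex hulls. It maps the parabola into the unit circle and maps $\bar p$ to the origin.

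Thus $T(K_q)$ is the intersection of $T(\operatorname{conv}\mathcal P)$ with a closed half-plane bounded by the line of a chord, or by a tangent. Let $w_q\in T(K_q)$ be the midpoint of that chord, or the point of tangency. The origin lies in $T(\operatorname{conv}\mathcal P)$ but not in $T(K_q)$. So $w_q\neq0$, and the half-plane is
$$\{x:x\cdot w_q\ge\|w_q\|^2\}.$$
In particular $w_q$ determines $K_q$, so the points $w_q$ are distinct.

Order the signals by nondecreasing $\|w_q\|$. By the Cauchy–Schwarz inequality, the origin and all earlier points $w_{q_j}$ satisfy $x\cdot w_{q_i}<\|w_{q_i}\|^2$. Their convex hull therefore misses $T(K_{q_i})$. Hence the points $z_i=T^{-1}(w_{q_i})$ satisfy (11), and Corollary 14 applies. □
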